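\documentclass[preprint,11pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\DC}{\mathbb{DC}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}
\title{On Polynomial Representations of the Dual Drazin Inverse of Anti-Triangular Block Matrices, with Applications to Weighted Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\wh M=\left(\begin{smallmatrix}\wh A&\wh B\\ \wh C&O\end{smallmatrix}\right)$ be a dual complex matrix with $\wh A$ of order $n$, and let $A$ and $W$ be the standard parts of $\wh A$ and $\wh B\wh C$. Zhao, Zhang, Li and Hall represented the dual Drazin inverse of $\wh M$, assuming its existence, a commutation condition and an annihilation condition. We replace these assumptions by $n$ trace conditions on $A$ and $W$, under which we give a finite explicit formula, the exact index and an existence test. The trace conditions hold for all simultaneously triangularizable pairs and for some irreducible pairs with $W$ singular. They follow from every system of zero-product conditions on $A$ and $W$ that admits, in each order, a formula polynomial in $A,W,A^D,W^D$. We then prove that, in bounded order, an arbitrary system of polynomial identities in these four matrices admits such a formula if and only if the number of nonzero eigenvalues of the block matrix is a locally constant function of them on the solution set. In each order, a polynomial formula also exists for all pairs with property L, although we do not obtain it in closed form. The results are applied to all dual-number-weighted double star digraphs and to a class of linked stars digraphs.
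\end{abstract}
\end{frontmatter}

\section{Introduction}

Dual numbers go back to Clifford \cite{Cl}. A dual matrix records a matrix together with a first-order perturbation of it, and for this reason dual matrices are used in kinematics and in sensitivity analysis.

Their generalized inverses need not exist \cite{UPF}. Zhong and Zhang \cite{ZZ} characterized the dual matrices that have a dual Drazin inverse. Wang et al.\ \cite{WLJL} studied a weak dual Drazin inverse, which always exists and agrees with the former whenever the former is defined.

Generalized inverses of adjacency matrices, such as those of double stars and linked stars \cite{MNS}, lead to the anti-triangular matrix
\[
M=\begin{pmatrix}A&B\\ C&O\end{pmatrix},\qquad W=BC .
\]
The problem of expressing $M^D$ through the blocks comes from Campbell and Meyer \cite{CM} and from Campbell's work on second-order differential equations \cite{Ca}. Write $X^e=XX^D$ and $X^\pi=I-X^e$. Representations are known under each of the following hypotheses, several of them also for operators:
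\begin{itemize}
\item[(H1)] $AW=O$ (Deng and Wei \cite{DW}), or $AW=WA$ (Bu et al.\ \cite{BZZ});
\item[(H2)] $W^\pi AW^e=O$ and $W^\pi WA=AWW^\pi$ (Patr\'{\i}cio and Hartwig \cite{PH});
\item[(H3)] $W^DAW^\pi=W^\pi WA=O$ (Zhang \cite{Zh}), or $WAW^\pi=O$ (Zhang and Mosi\'c \cite{ZM});
\item[(H4)] $W^\pi AW^2=W^\pi AWA=O$, or $W^2AW^\pi=AWAW^\pi=O$ (Chen and Sheibani \cite{CS1,CS2}).
\end{itemize}
Maciala et al.\ \cite{MMAP} recently gave bounds for the index of $M$ when $AW=O$. The work closest to ours is that of Zhao, Zhang, Li and Hall \cite[Theorems 3.3 and 3.5]{ZZLH}. They treat a dual matrix $\wh M$ whose dual Drazin inverse is assumed to exist, and whose dual blocks satisfy
\begin{itemize}
\item[(H5)] $AA^\pi W=WAA^\pi$, together with $AA^eW=O$ or $WAA^e=O$.
\end{itemize}

This paper has two aims. The first is a single explicit formula that holds, for complex and dual matrices, under all these hypotheses and beyond them. The second is to decide which hypotheses can lead to a formula of the type found in \cite{ZZLH}, that is, to a noncommutative polynomial formula in $A,W,A^D,W^D$. We do not claim a formula for unrestricted blocks.

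The paper is arranged as follows. Section 2 contains the notation and four lemmas. In Section 3, Theorem \ref{main} gives the formula, the index and the existence test under finitely many trace conditions on the standard parts. Each of (H1)--(H5) implies these conditions, and Example \ref{ex} satisfies them while violating all of (H1)--(H5). Theorem \ref{words} shows that no system of zero-product conditions on $A$ and $W$ that admits polynomial formulas in all orders escapes Theorem \ref{main}. Theorem \ref{crit} gives a necessary and sufficient condition for an arbitrary system of identities to admit a polynomial formula in bounded order. Section 4 removes the orthogonality assumption of \cite{ZZLH} for double star digraphs and weakens it for linked stars digraphs.

\section{Preliminaries and key lemmas}

Let $\DC=\{z+\varepsilon z':z,z'\in\C\}$, where $\varepsilon^2=0$. We write a dual matrix as $\wh X=X+\varepsilon X'$, so that removing a hat always means taking the standard part. We call $\wh X$ \emph{infinitesimal} if $X=O$. A product of two infinitesimal matrices is zero.

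Since $\DC^{n\times n}$ is a finite-dimensional algebra, every square dual matrix has a unique Drazin inverse $\wh X^D$ in the sense of ring theory \cite{Dr}. It satisfies
\[
\wh X\wh X^D=\wh X^D\wh X,\qquad \wh X^D\wh X\wh X^D=\wh X^D,\qquad \wh X^k\wh X^\pi=O\ \text{ for some }k\ge0,
\]
where $\wh X^\pi=I-\wh X\wh X^D$. The least such $k$ is denoted by $\ind(\wh X)$, and $\Ind(X)$ is the usual index of $X$. By uniqueness, the standard part of $\wh X^D$ is $X^D$. For $k=\Ind(X)$ the matrix $\wh X^k\wh X^\pi$ is infinitesimal, so $\Ind(X)\le\ind(\wh X)\le 2\Ind(X)$.

The \emph{dual Drazin inverse} of \cite{ZZ,ZZLH} is required to satisfy the above equations with $k=\Ind(X)$. It therefore exists exactly when $\ind(\wh X)=\Ind(X)$, and then it equals $\wh X^D$. In general $\wh X^D$ is the weak dual Drazin inverse of \cite{WLJL}. We compute $\wh M^D$ first and test existence afterwards.

For a ring $\mathcal R$, let $\mathcal R((\lambda))$ be the ring of formal Laurent series in a central variable $\lambda$ with finitely many negative powers. The coefficient of $\lambda^j$ in $f$ is $[\lambda^j]f$. The least exponent occurring in $f$ is $v(f)$, with $v(0)=\infty$, so that $v(fg)\ge v(f)+v(g)$. The first lemma is classical; see \cite{Ro}.

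\begin{lemma}\label{res}
If $x\in\mathcal R$ has a Drazin inverse and $x^kx^\pi=0$, then in $\mathcal R((\lambda))$
\[
(\lambda-x)^{-1}=\sum_{i=0}^{k-1}x^ix^\pi\lambda^{-i-1}-\sum_{i\ge0}(x^D)^{i+1}\lambda^i .
\]
\end{lemma}
\begin{proof}
After multiplication by $\lambda-x$ on either side, the two sums telescope to $x^\pi$ and $-xx^D$.
\end{proof}

From now on $\wh A\in\DC^{n\times n}$, $\wh B\in\DC^{n\times m}$, $\wh C\in\DC^{m\times n}$, and
\[
\wh M=\begin{pmatrix}\wh A&\wh B\\ \wh C&O\end{pmatrix},\qquad
\wh W=\wh B\wh C,\qquad
\wh N=\begin{pmatrix}\wh A&\wh W\\ I&O\end{pmatrix},\qquad
\wh L=\lambda^2I-\lambda\wh A-\wh W .
\]

\begin{lemma}\label{block}
The matrix $\wh L$ has an inverse $\wh H=\sum_j\wh H_j\lambda^j$ in $\DC^{n\times n}((\lambda))$, and
\begin{equation}\label{resM}
(\lambda I-\wh M)^{-1}=\begin{pmatrix}\lambda\wh H&\wh H\wh B\\ \wh C\wh H&\lambda^{-1}(I+\wh C\wh H\wh B)\end{pmatrix}.
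\end{equation}
Consequently
\begin{equation}\label{MD}
\wh M^D=-\begin{pmatrix}\wh H_{-1}&\wh H_0\wh B\\ \wh C\wh H_0&\wh C\wh H_1\wh B\end{pmatrix},
\end{equation}
and for every $k\ge0$ the matrix $\wh M^k\wh M^\pi$ equals
\begin{equation}\label{Pi}
\wh\Pi_k=\begin{pmatrix}\wh H_{-k-2}&\wh H_{-k-1}\wh B\\ \wh C\wh H_{-k-1}&\delta_{k0}I+\wh C\wh H_{-k}\wh B\end{pmatrix}.
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
\lambda I-\wh M=\begin{pmatrix}I&-\lambda^{-1}\wh B\\ O&I\end{pmatrix}
\begin{pmatrix}\lambda^{-1}\wh L&O\\ O&\lambda I\end{pmatrix}
\begin{pmatrix}I&O\\ -\lambda^{-1}\wh C&I\end{pmatrix}.
\]
The left side is invertible by Lemma \ref{res}. Hence so is $\wh L$, and inverting the three factors gives \eqref{resM}. Now compare the coefficients of $\lambda^0$ and $\lambda^{-k-1}$ with Lemma \ref{res}.
\end{proof}

The next lemma corrects an approximate Drazin inverse $y$ of $x$ by a Neumann series. For $x,y$ in any ring and integers $k,s\ge1$, put
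\begin{equation}\label{ge}
g=\sum_{i=0}^{k-1}x^i(1-xy)\lambda^{-i-1}-\sum_{i\ge0}y^{i+1}\lambda^i,\qquad
e=1-(\lambda-x)g,\qquad
\Lambda_{k,s}(x,y)=-[\lambda^0]\,g\sum_{i=0}^{s-1}e^i .
\end{equation}
The element $\Lambda_{k,s}(x,y)$ and the coefficients of $e$ are universal noncommutative polynomials in $x$ and $y$.

\begin{lemma}\label{lift}
If $x$ has a Drazin inverse, then
\[
x^D=\Lambda_{k,s}(x,y)-[\lambda^0](\lambda-x)^{-1}e^s .
\]
Moreover, $e=0$ if $y=x^D$ and $x^kx^\pi=0$.
\end{lemma}
\begin{proof}
Multiply $(\lambda-x)g\sum_{i<s}e^i=1-e^s$ on the left by $(\lambda-x)^{-1}$ and take constant terms. Both assertions then follow from Lemma \ref{res}.
\end{proof}

Let $\mathcal F=\C\langle z_1,\dots,z_\ell\rangle$ be the algebra of noncommutative polynomials. An element $x\in\mathcal F^{b\times b}$ can be evaluated at an $\ell$-tuple $Z$ of $d\times d$ matrices, giving a matrix $x(Z)$ of order $bd$. A tuple is \emph{reducible} if its members have a common invariant subspace other than $0$ and $\C^d$.

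\begin{definition}
A \emph{hereditary family} is a finite sequence $\mathcal V=(\mathcal V_1,\dots,\mathcal V_n)$ of Zariski closed sets $\mathcal V_d\subseteq(\C^{d\times d})^\ell$ with two properties. Each $\mathcal V_d$ is invariant under simultaneous similarity. If a member of $\mathcal V$ is block upper triangular with two diagonal blocks, then both tuples of diagonal blocks belong to $\mathcal V$.
\end{definition}

For example, the tuples of order at most $n$ that annihilate a given subset of $\mathcal F$ form a hereditary family. The words ``locally constant'' below refer to the Euclidean topology. We shall use that a constructible set which is closed in the Euclidean topology is Zariski closed, together with two results from the theory of polynomial identities.
\begin{itemize}
\item[(F)] (Formanek \cite{Fo}) There is a multilinear noncommutative polynomial $c$, alternating in $n^2$ of its variables, whose values on $\C^{n\times n}$ are scalar matrices and are not all zero.
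\item[(P)] (Procesi \cite{Pr}) Every polynomial map $\Phi:(\C^{n\times n})^\ell\to\C^{n\times n}$ with $\Phi(PZP^{-1})=P\Phi(Z)P^{-1}$ for all nonsingular $P$ is a sum of maps $\tr f_1(Z)\cdots\tr f_r(Z)\,f_0(Z)$, with $r\ge0$ and $f_i\in\mathcal F$.
\end{itemize}
Campbell and Meyer \cite{CM2} showed that the Drazin inverse is continuous exactly where its rank is locally constant. Our key lemma says that on a hereditary family continuity already forces a polynomial formula. The absorption of traces by alternating polynomials in Step 2 is a standard device, due to Razmyslov \cite{Ra}.

\begin{lemma}\label{key}
Let $\mathcal V$ be a hereditary family and $x\in\mathcal F^{b\times b}$. There is $y\in\mathcal F^{b\times b}$ with $y(Z)=x(Z)^D$ for all $Z$ in $\mathcal V$ if and only if $\rank x(Z)^D$ is locally constant on each $\mathcal V_d$.
\end{lemma}
\begin{proof}
If $y$ exists, then $\rank x(Z)^D=\tr\big(x(Z)y(Z)\big)$ is continuous and integer valued.

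For the converse we use induction on $n$. Let $y$ be valid on $\mathcal V_1,\dots,\mathcal V_{n-1}$, with $y=0$ if $n=1$. We may assume $\mathcal V_n\neq\emptyset$. Form $e\in\mathcal F^{b\times b}((\lambda))$ as in \eqref{ge} with $k=bn$. By Lemma \ref{lift}, $e(Z)=0$ on $\mathcal V_d$ for $d<n$. Let $S$ be the ring of polynomial functions on $\mathcal V_n$.

\emph{Step 1. The coefficients of $(\lambda-x(Z))^{-1}$ have entries in $S$.} The rank of $x(Z)^D$ is the number of nonzero eigenvalues of $x(Z)$. Its level sets are constructible and, by hypothesis, closed. Hence they split $\mathcal V_n$ into finitely many disjoint Zariski closed sets. On each of them $\det(\lambda-x(Z))=\lambda^{j}q_Z(\lambda)$, where $j$ is fixed and $q_Z(0)$ never vanishes. By the Nullstellensatz, $1/q_Z(0)$ is a polynomial function on that set. The claim follows from Cramer's rule, since polynomial functions on disjoint Zariski closed sets glue.

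\emph{Step 2. A space of polynomials that absorbs traces.} Let $\mathcal C\subseteq\mathcal F$ be the span of all elements obtained from the polynomial $c$ of (F) by substituting elements of $\mathcal F$ for its variables. By alternation, each $\gamma\in\mathcal C$ vanishes on all tuples of order less than $n$. On tuples of order $n$ we have $\gamma(Z)=\bar\gamma(Z)I$, where $\bar\gamma$ is a polynomial function invariant under similarity.

Let $u_1,\dots,u_{n^2}$ be the alternating variables of $c$. For a linear map $T$ of the $n^2$-dimensional space $\C^{n\times n}$, alternation gives
\[
\sum_i c(u_1,\dots,Tu_i,\dots,u_{n^2};\dots)=(\tr T)\,c(u_1,\dots,u_{n^2};\dots).
\]
Take for $T$ the left multiplication by $f(Z)$, whose trace is $n\tr f(Z)$. It follows that for $f\in\mathcal F$ and $\gamma\in\mathcal C$, the function $\tr f(Z)\,\gamma(Z)$ on tuples of order $n$ is again given by an element of $\mathcal C$.

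\emph{Step 3. A power of $e$ has entries in the ideal $\mathfrak a\subseteq S$ generated by the $\bar\gamma$.} By Burnside's theorem, an irreducible tuple generates $\C^{n\times n}$, so some $\bar\gamma$ is nonzero at it. Hence every zero $Z\in\mathcal V_n$ of $\mathfrak a$ is reducible. After a similarity, $Z$ is block upper triangular, with two diagonal tuples that lie in $\mathcal V$ and have smaller order. The series $e$ vanishes at both. So every $n\times n$ block of every coefficient of $e(Z)$ has the form $\left(\begin{smallmatrix}O&*\\ O&O\end{smallmatrix}\right)$, and $e(Z)^2=0$.

By the Nullstellensatz, the coefficients of $e^2$ have entries in $\sqrt{\mathfrak a}$. Since $S$ is Noetherian, $(\sqrt{\mathfrak a})^t\subseteq\mathfrak a$ for some $t\ge1$. Put $s=2t$. By Step 1, the matrix
\[
\Delta(Z)=[\lambda^0](\lambda-x(Z))^{-1}e(Z)^s
\]
has entries in $\mathfrak a$.

\emph{Step 4. $\Delta$ is a noncommutative polynomial.} Each $n\times n$ block $\Delta_{pq}$ of $\Delta$ is equivariant under similarity. By Step 3, it can be written on $\mathcal V_n$ as a finite sum $\sum_i\bar\gamma_i\Phi_i$, with $\gamma_i\in\mathcal C$ and polynomial maps $\Phi_i:(\C^{n\times n})^\ell\to\C^{n\times n}$. This identity is preserved if $\Phi_i(Z)$ is replaced by the average of $U^{-1}\Phi_i(UZU^{-1})U$ over the unitary group. That group is Zariski dense in $GL_n(\C)$, so the averaged maps satisfy the hypothesis of (P). By (P) and Step 2, there is $\delta\in\mathcal F^{b\times b}$, with entries in the span of $\mathcal C\mathcal F$, such that $\Delta(Z)=\delta(Z)$ on $\mathcal V_n$.

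By Lemma \ref{lift}, the polynomial $\Lambda_{k,s}(x,y)-\delta$ takes the value $x(Z)^D$ on $\mathcal V_n$. It does so on $\mathcal V_d$ for $d<n$ as well, because both $\delta$ and $e$ vanish there.
\end{proof}

\section{Main results}

By Lemma \ref{block}, it suffices to find $\wh H$. We start from an approximate inverse $\wh G$ of $\wh L$ built from $\wh A^D$ and $\wh W^D$. Put
\[
\wh R=(\lambda^2I-\lambda\wh A)^{-1},\qquad
\wh G=\wh R\wh W^\pi-\wh W^D,\qquad
\wh E=\wh W\wh R\wh W^\pi+\lambda(\lambda I-\wh A)\wh W^D .
\]
By Lemma \ref{res}, the coefficients of these series are
\begin{gather*}
\wh R_j=\wh A^{-j-2}\wh A^\pi\quad(j\le-2),\qquad \wh R_j=-(\wh A^D)^{j+2}\quad(j\ge-1),\\
\wh G_j=\wh R_j\wh W^\pi-\delta_{j0}\wh W^D,\qquad
\wh E_j=\wh W\wh R_j\wh W^\pi-\delta_{j1}\wh A\wh W^D+\delta_{j2}\wh W^D .
\end{gather*}
Fix an integer $\kappa>\ind(\wh A)$, for instance $\kappa=2\Ind(A)+1$. All these coefficients vanish for $j<-\kappa$. The standard part $E$ of $\wh E$ is a rational matrix function of $\lambda$ that depends only on $A$ and $W$. Our hypothesis is
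\begin{equation}\tag{T}\label{T}
\lim_{\lambda\to0}\tr E(\lambda)^r=0\qquad(r=1,\dots,n).
\end{equation}

\begin{theorem}\label{main}
Condition \eqref{T} holds if and only if the series $\sum_{r\ge0}\wh G\wh E^r$ converges $\lambda$-adically, that is, $v(\wh G\wh E^r)\to\infty$. In that case
\[
\wh M^D=-\begin{pmatrix}\wh H_{-1}&\wh H_0\wh B\\ \wh C\wh H_0&\wh C\wh H_1\wh B\end{pmatrix},
\]
where, with $\rho=4n(n\kappa+1)$ and for every $j\le1$,
\begin{equation}\label{H}
\wh H_j=\sum_{r=0}^{\rho-1}\ \sum_{\substack{j_0+\dots+j_r=j\\ j_0,\dots,j_r\ge-\kappa}}\wh G_{j_0}\wh E_{j_1}\cdots\wh E_{j_r}.
\end{equation}
Let $\wh\Pi_k$ be given by \eqref{Pi} and \eqref{H}. Then $\ind(\wh M)$ is the least $k$ with $\wh\Pi_k=O$, and $\Ind(M)$ is the least $k$ with $\Pi_k=O$. The dual Drazin inverse of $\wh M$ exists if and only if $\wh\Pi_{\Ind(M)}=O$, and it is then the matrix displayed above.
\end{theorem}
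\begin{proof}
Since $\wh L=\wh R^{-1}-\wh W$, we have
\[
\wh L\wh G=\wh W^\pi-\wh W\wh R\wh W^\pi-\wh R^{-1}\wh W^D+\wh W\wh W^D=I-\wh E .
\]
Thus $\wh H=\wh G+\wh H\wh E$, and by iteration
\begin{equation}\label{iter}
\wh H=\sum_{r=0}^{s-1}\wh G\wh E^r+\wh H\wh E^s\qquad(s\ge1).
\end{equation}

Assume \eqref{T}. By Newton's identities, all coefficients of $\chi(t)=\det(tI-E)$ except the leading one lie in $\lambda\C[[\lambda]]$. The same is true of $\chi^2$. The matrix $\chi(\wh E)$ is infinitesimal by the Cayley--Hamilton theorem, so $\chi(\wh E)^2=O$.

Let $\mathcal M$ be the $\C[[\lambda]]$-span of $I,\wh E,\dots,\wh E^{2n-1}$. We have just shown that $\wh E^{2n}\in\lambda\mathcal M$. Hence $\mathcal M$ is a ring and $\wh E^r\in\lambda^{\lfloor r/(2n)\rfloor}\mathcal M$. As $v(\wh E)\ge-\kappa$ and $v(\wh G)\ge-\kappa$, it follows that
\[
v(\wh E^r)\ge\lfloor r/(2n)\rfloor-(2n-1)\kappa,\qquad
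v(\wh G\wh E^r)\ge\lfloor r/(2n)\rfloor-2n\kappa .
\]
So the series converges, and by \eqref{iter} its sum is $\wh H$. For $r\ge\rho$ the last bound is at least $2$, which proves \eqref{H}. The statements on $\wh M^D$, the indices and existence now follow from Lemma \ref{block}.

Conversely, suppose that $v(\wh G\wh E^r)\to\infty$. Then $v(GE^r)\to\infty$. Choose a basis in which $W=\diag(W_1,W_2)$, with $W_1$ nonsingular and $W_2$ nilpotent, and partition $R=(R^{pq})$ accordingly. Then
\[
G=\begin{pmatrix}-W_1^{-1}&R^{12}\\ O&R^{22}\end{pmatrix}.
\]
As a rational function, $\lambda^2R^{22}$ tends to $I$ when $\lambda\to\infty$. So $G$ is invertible over $\C((\lambda))$, and therefore $v(E^r)\to\infty$.

Extend $v$ to an algebraic closure of $\C((\lambda))$. If $\mu$ is an eigenvalue of $E$, then $E^ru=\mu^ru$ for an eigenvector $u$, and so $r\,v(\mu)\ge v(E^r)$. Hence $v(\mu)>0$ for every eigenvalue, and \eqref{T} follows.
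\end{proof}

The existence test is needed even under (H5). For $n=m=1$, $\wh A=\wh C=0$ and $\wh B=\varepsilon$, we have $\Ind(M)=1$ and $\ind(\wh M)=2$.

We next give structural conditions that imply \eqref{T}. Let $\mathcal A$ be the algebra generated by $I$, $A$ and $W$.

\begin{corollary}\label{struct}
Suppose that one similarity brings $A$ and $W$ to block upper triangular form, and that each pair $(A_i,W_i)$ of diagonal blocks satisfies one of the following:
\begin{itemize}
\item[(i)] $W_i$ is nonsingular;
\item[(ii)] $W_i$ is nilpotent, and the characteristic polynomial of $A_i+tW_i$ does not depend on $t$.
\end{itemize}
Then \eqref{T} holds, whatever the infinitesimal parts of $\wh A,\wh B,\wh C$ are. This is the case if $A$ and $W$ are simultaneously triangularizable, and more generally if $(AW-WA)W^\pi$ lies in the radical of $\mathcal A$.
\end{corollary}
\begin{proof}
The Drazin inverse of a matrix is a polynomial in that matrix. Hence $E$ is block triangular, and its diagonal blocks $E^{(i)}$ are formed from $(A_i,W_i)$ by the same rule. In case (i), $E^{(i)}=\lambda(\lambda I-A_i)W_i^{-1}$ vanishes at $\lambda=0$. In case (ii), $E^{(i)}=W_i(\lambda^2I-\lambda A_i)^{-1}$, and
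\[
\det(I-tE^{(i)})=\frac{\det(\lambda I-A_i-t\lambda^{-1}W_i)}{\det(\lambda I-A_i)}=1,
\]
so $E^{(i)}$ is nilpotent. This proves \eqref{T}.

A pair of order one always satisfies (i) or (ii), which settles the triangularizable case. Now let $(AW-WA)W^\pi$ lie in the radical, and choose a block triangular form with irreducible diagonal pairs. The radical vanishes on the diagonal blocks, so $W_iA_iW_i^\pi=A_iW_iW_i^\pi$. By induction, $W_i^kA_iW_i^\pi=A_iW_i^kW_i^\pi$, which is zero for large $k$. Thus the range of $W_i^\pi$ is invariant under $A_i$ and $W_i$, and $W_i^\pi$ is $O$ or $I$. In the first case (i) holds. In the second, $A_i$ and $W_i$ commute, so they have order one.
\end{proof}

\begin{remark}\label{earlier}
Each of (H1)--(H5) forces every irreducible diagonal pair with $W_i$ singular to have order one, and therefore implies \eqref{T}.

Consider first (H5) with $AA^eW=O$; the other version is its transpose. Here $AW-WA=-WAA^e$ and $A^e\mathcal AW=O$. So the ideal of $\mathcal A$ generated by $AW-WA$ has square zero, and all irreducible diagonal pairs commute.

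The hypotheses (H1)--(H4) pass to diagonal pairs, so let $(A,W)$ be irreducible with $W$ singular. Each hypothesis gives $W^eAW^\pi=O$ or $W^\pi AW^e=O$. Hence the range of $W^\pi$ or of $W^e$ is invariant, and $W^\pi=I$. The hypothesis then implies $AW=WA$, or $AWA=W^2A=O$, or the transpose of the latter. In the commuting case the order is one. Suppose $AWA=W^2A=O$. If $WA\ne O$, then $A$ and $W$ have a common null vector. If $WA=O$, then the range of $A$ is invariant, so $A=O$ or $W=O$. In every case the order is one.
\end{remark}

\begin{remark}
The length of \eqref{H} can often be bounded independently of $n$. Let $\mathcal J$ be the ideal of $\mathcal A$ generated by the matrices $WA^iW^\pi$, $i\ge0$, and suppose $\mathcal J^\nu=O$. Expand $\wh E^r$ into products of the two summands of $\wh E$. A product with $\nu$ factors $\wh W\wh R\wh W^\pi$ is infinitesimal, so a product with $2\nu$ such factors is zero. The other summand has $v\ge1$. Hence $v(\wh G\wh E^r)\ge r+1-2\nu(\kappa+1)$, and one may take $\rho=2\nu(\kappa+1)+1$. Under (H5), the algebra $\mathcal A$ is commutative modulo an ideal of square zero, so $\nu=2\max\{1,\Ind(W)\}$ suffices.
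\end{remark}

\begin{example}\label{ex}
Let
\[
A=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad
W=\begin{pmatrix}0&0&0\\1&0&0\\0&-1&0\end{pmatrix}.
\]
Then $W^3=O$ and $\det(zI-A-tW)=(z-1)^3$. By Corollary \ref{struct}, Theorem \ref{main} applies to every $\wh M$ with these standard parts. The only nontrivial invariant subspaces of $A$ are $\langle e_1\rangle$ and $\langle e_1,e_2\rangle$, and neither is invariant under $W$. So the pair is irreducible, and by Remark \ref{earlier} it satisfies none of (H1)--(H5). One finds
\[
H_{-1}=\begin{pmatrix}-4&1&-1\\2&-1&1\\6&-2&2\end{pmatrix},\quad
H_0=\begin{pmatrix}-7&2&-3\\3&-1&2\\10&-3&5\end{pmatrix},\quad
H_1=\begin{pmatrix}-11&3&-6\\4&-1&3\\15&-4&9\end{pmatrix}.
\]
\end{example}

We turn to the question of which hypotheses allow a formula at all. A class of complex pairs $(A,W)$ \emph{admits a polynomial formula} if there is one $y\in\C\langle z_1,\dots,z_4\rangle^{2\times2}$ such that
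\[
N^D=\begin{pmatrix}A&W\\ I&O\end{pmatrix}^D=y(A,W,A^D,W^D)
\]
for all pairs in the class. In bounded order, the formulas of \cite{ZZLH} and of Theorem \ref{main} are of this kind.

A \emph{zero-product condition} requires a word in $A$ and $W$ to vanish, as in $AWA=O$. For such conditions Theorem \ref{main} is best possible.

\begin{theorem}\label{words}
Let $\Omega$ be a set of nonempty words in two letters. Let $\mathcal P$ be the class of complex pairs $(A,W)$, of all orders, on which every word of $\Omega$ vanishes. The following are equivalent.
\begin{itemize}
\item[(a)] For each $n$, the pairs of order $n$ in $\mathcal P$ admit a polynomial formula.
\item[(b)] Every word containing both letters has a power that contains a member of $\Omega$ as a consecutive subword.
\item[(c)] Every pair in $\mathcal P$ is simultaneously triangularizable.
\item[(d)] Every pair in $\mathcal P$ satisfies \eqref{T}.
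\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Suppose that (b) fails for a word $u$ of length $d$. Label the arcs of a directed $d$-cycle by the successive letters of $u$. Let $A$ and $W$ be the adjacency matrices of the arcs carrying the first and the second letter, respectively. A word is nonzero at $(A,W)$ only if it occurs in a power of $u$. Hence $(tA,tW)\in\mathcal P$ for all $t\in\C$.

Both matrices are nilpotent, since each misses an arc of the cycle, so their Drazin inverses are zero. Let $N_t$ be the block matrix of $(tA,tW)$. By (a), $\rank N_t^D=\tr(N_tN_t^D)$ is a polynomial in $t$. However, if the first letter occurs $\alpha$ times in $u$, then
\[
\det(\lambda I-N_t)=\det(\lambda^2I-\lambda tA-tW)=\lambda^{2d}-t^d\lambda^\alpha .
\]
So this rank is $2d-\alpha>0$ for $t\ne0$ and is $0$ for $t=0$, a contradiction.

(b)$\Rightarrow$(c). For $(A,W)\in\mathcal P$, the values of the words containing both letters form a semigroup of nilpotent matrices. By Levitzki's theorem, such a semigroup is simultaneously strictly triangularizable \cite{RR}. Its span is therefore a nilpotent ideal of $\mathcal A$, and this ideal contains $AW-WA$. Hence all irreducible diagonal pairs commute and have order one.

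(c)$\Rightarrow$(d) is Corollary \ref{struct}. For (d)$\Rightarrow$(a), apply Theorem \ref{main} with $\wh B=W$, $\wh C=I$ and $\kappa=n+1$.
\end{proof}

Now consider arbitrary identities. The quadruples $(A,W,A^D,W^D)$ of order at most $n$ form a hereditary family, because $X=A^D$ is characterized by $AX=XA$, $XAX=X$ and $A^{n+1}X=A^n$. Imposing any further polynomial identities, such as those in (H1)--(H5), gives a hereditary family again.

\begin{theorem}\label{crit}
Let $\mathcal V=(\mathcal V_1,\dots,\mathcal V_n)$ be a hereditary family of quadruples $(A,W,A^D,W^D)$. The following are equivalent.
\begin{itemize}
\item[(a)] There are noncommutative polynomials $h_{-1},h_0,h_1$ such that \eqref{MD} holds with
\[
\wh H_j=h_j(\wh A,\wh W,\wh A^D,\wh W^D)
\]
for every dual matrix $\wh M$ whose standard quadruple $(A,W,A^D,W^D)$ lies in $\mathcal V$.
\item[(b)] The complex pairs in $\mathcal V$ admit a polynomial formula.
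\item[(c)] The number of nonzero roots of $\det(\lambda^2I-\lambda A-W)$, counted with multiplicity, is a locally constant function of the quadruple on each $\mathcal V_d$.
\end{itemize}
\end{theorem}
\begin{proof}
For (a)$\Rightarrow$(b), take $\wh B=W$ and $\wh C=I$. The number in (c) is $\rank N^D$. So (b)$\Leftrightarrow$(c) is Lemma \ref{key} for $x=\left(\begin{smallmatrix}z_1&z_2\\1&0\end{smallmatrix}\right)$.

Assume (b), with polynomial $y$, and put $\wh Y=y(\wh A,\wh W,\wh A^D,\wh W^D)$. The standard part of $\wh Y$ is $N^D$. Form the series $e$ of \eqref{ge} from $\wh N$ and $\wh Y$, with $k=2n$. By Lemma \ref{lift}, its standard part is zero. Hence $e^2=0$, and the same lemma gives
\[
\wh N^D=\Lambda_{2n,2}(\wh N,\wh Y).
\]
So the blocks of $\wh N^D$ are fixed polynomials in $\wh A,\wh W,\wh A^D,\wh W^D$.

The matrices $\wh M$ and $\wh N$ have the same $\wh L$. Apply \eqref{resM} and Lemma \ref{res} to $\wh N$. They show that $-\wh H_{-1}$ and $-\wh H_0$ are the $(1,1)$ and $(2,1)$ blocks of $\wh N^D$, and that $-\wh H_1$ is the $(2,1)$ block of $(\wh N^D)^2$. This proves (a).
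\end{proof}

The polynomials $h_j$ depend on $\mathcal V$, and the proof does not give them in closed form. The theorem does, however, reach classes defined by eigenvalues alone. Recall that $(A,W)$ has \emph{property L} of Motzkin and Taussky \cite{MT} if
\[
f(z,x,y)=\det(zI-xA-yW)
\]
is a product of linear forms. We need this only for the factors that correspond to the zero eigenvalues of $W$.

\begin{corollary}
Fix $n$. Consider the pairs of order at most $n$ for which every irreducible factor of $f$ that vanishes at $(0,0,1)$ is linear. Statement (a) of Theorem \ref{crit} holds for this class. In particular, it holds for all pairs of order at most $n$ with property L.
\end{corollary}
\begin{proof}
Let $p=\tr W^\pi$, which is the order of the zero of $f(z,0,1)$ at $z=0$. Since $f$ is homogeneous and monic in $z$, a pair is in the class if and only if
\begin{equation}\label{fac}
f=\varphi\cdot\prod_{i=1}^p(z-a_ix)
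\end{equation}
for some numbers $a_i$ and some polynomial $\varphi$. In that case $\varphi(0,0,1)\ne0$, and the $a_i$ are eigenvalues of $A$. The class is invariant under similarity. It passes to diagonal blocks, because $f$ is the product of the polynomials of the blocks. By \eqref{fac} and Chevalley's theorem, its quadruples of each order form a constructible set.

Take a convergent sequence of these quadruples. The integer $p$ is eventually constant, and we may pass to a subsequence along which the $a_i$ converge. The divisibility in \eqref{fac} passes to the limit. So the set is closed, hence Zariski closed, and the family is hereditary.

Along the sequence the matrices $A^D$ are bounded, so the nonzero $a_i$ stay away from $0$. The number $p_0$ of indices with $a_i=0$ therefore eventually equals its value at the limit. Finally,
\[
\det(\lambda^2I-\lambda A-W)=\varphi(\lambda^2,\lambda,1)\,\lambda^p\prod_{i=1}^p(\lambda-a_i)
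\]
has a zero of order exactly $p+p_0$ at $\lambda=0$. This gives condition (c) of Theorem \ref{crit}.
\end{proof}

\section{Applications to Certain Graph Classes}

Take a base digraph on $n$ centers with dual weighted adjacency matrix $\wh A$, and attach pendant vertices to each center by arcs in both directions. Let $\wh x_i$ and $\wh y_i$ list the weights of the pendant arcs leaving and entering the $i$th center. With the centers listed first, the adjacency matrix is $\wh M$, where
\[
\wh B=\diag(\wh x_1^T,\dots,\wh x_n^T),\qquad
\wh C=\diag(\wh y_1,\dots,\wh y_n),\qquad
\wh W=\diag(\wh w_1,\dots,\wh w_n),\quad \wh w_i=\wh x_i^T\wh y_i .
\]
These are the dual-number-weighted linked stars (DN-DLS) digraphs of \cite{ZZLH}. The double star (DN-DS) digraphs are the case of two mutually adjacent centers. In both results below, \eqref{Pi} decides whether $\wh M^D$ is a dual Drazin inverse in the strict sense.

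\subsection{Double Star Digraphs}

Here $\wh A=\left(\begin{smallmatrix}0&\wh a\\ \wh b&0\end{smallmatrix}\right)$. The representation in \cite[Theorem 4.2]{ZZLH} assumes $\wh w_2=0$. Lemma \ref{block} gives one for all weights.

\begin{theorem}
Let $\wh\theta=\wh w_1+\wh w_2+\wh a\wh b$ and $\wh\eta=\wh w_1\wh w_2$. Put
\[
(\wh\sigma,\wh\tau)=\begin{cases}
(0,\ \wh\eta^{-1}),&\eta\ne0,\\
(-\wh\theta^{-1}-2\wh\eta\,\wh\theta^{-3},\ -\wh\theta^{-2}-3\wh\eta\,\wh\theta^{-4}),&\eta=0,\ \theta\ne0,\\
(0,\ 0),&\eta=\theta=0,
\end{cases}
\]
and $\wh K=\wh\sigma I-\wh\tau\diag(\wh w_2,\wh w_1)$. Then
\[
\wh M^D=-\begin{pmatrix}\wh\sigma\wh A&\wh K\wh B\\ \wh C\wh K&\wh\tau\,\wh C\wh A\wh B\end{pmatrix}.
\]
\end{theorem}
\begin{proof}
By Cramer's rule,
\[
\wh H=\psi(\lambda^2)\big(\lambda^2I+\lambda\wh A-\diag(\wh w_2,\wh w_1)\big),\qquad \psi(\mu)=(\mu^2-\wh\theta\mu+\wh\eta)^{-1}.
\]
If $\eta\ne0$, then $\psi$ is a power series with constant term $\wh\eta^{-1}$. If $\eta=0$, then $\wh\eta^2=0$ and
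\[
\psi=\mu^{-1}(\mu-\wh\theta)^{-1}-\wh\eta\,\mu^{-2}(\mu-\wh\theta)^{-2}.
\]
When also $\theta=0$, this reduces to $\mu^{-2}+\wh\theta\mu^{-3}-\wh\eta\mu^{-4}$. In all three cases $[\mu^{-1}]\psi=\wh\sigma$ and $[\mu^0]\psi=\wh\tau$. Hence $\wh H_{-1}=\wh\sigma\wh A$, $\wh H_0=\wh K$ and $\wh H_1=\wh\tau\wh A$, and \eqref{MD} applies.
\end{proof}

\subsection{Linked Stars Digraphs}

The representation in \cite[Theorem 4.3]{ZZLH} assumes $\wh w_i=0$ for every $i$. We call the $i$th center \emph{null} if the standard part $w_i$ is zero.

\begin{theorem}
Suppose that no strong component of the digraph of $A$ contains both a null and a non-null center. Then $\wh M^D$ is given by Theorem \ref{main}. If all centers are null, so that $\wh W=\varepsilon W'$, then with $k=\Ind(A)$ and $j=-1,0,1$,
\begin{align*}
\wh H_j={}&-(\wh A^D)^{j+2}+\varepsilon\sum_{i=1}^{j+3}(A^D)^iW'(A^D)^{j+4-i}\\
&-\varepsilon\sum_{i=0}^{k-1}\Big(A^iA^\pi W'(A^D)^{i+j+4}+(A^D)^{i+j+4}W'A^iA^\pi\Big).
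\end{align*}
\end{theorem}
\begin{proof}
Order the centers by strong components so that $A$ is block upper triangular. The matrix $W$ stays diagonal, and each of its diagonal blocks is zero or nonsingular. So Corollary \ref{struct} applies.

If $\wh W=\varepsilon W'$, then $\wh W^D=O$, $\wh G=\wh R$ and $\wh E=\varepsilon W'R$. Thus $\wh E^2=O$, and \eqref{iter} gives $\wh H=\wh R+\varepsilon RW'R$. Taking the coefficient of $\lambda^j$ yields the stated formula.
\end{proof}

For $W'=O$ this is the formula of \cite[Theorem 4.3]{ZZLH}.

\end{document}
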